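# THE LIMITS OF BIAS REDUCTION IN SEMI-PARAMETRIC MODELLING OF LONGITUDINAL DATA

Claude

*Autonomous unpublished manuscript*

## Summary

We ask how far the bias of an estimator of $\beta$ can be reduced, and at what cost in variance, in the longitudinal model $\mathrm E[Y(t)\mid x]=x\beta+\mu(t)$. We assume a scalar covariate $x=g(t)+\eta$ with independent Gaussian $\eta$, Gaussian errors with known covariance, and $N$ regularly spread times shared among units of bounded size. Bias and variance are taken over covariate and response, and are maximized over $\beta$ and over $g$ and $\mu$ in a Sobolev ball of order $\nu$. No estimator, whatever its variance, has bias below a floor of order $N^{-2\nu}$, whose constant we determine. Above the floor, for $h=o(N^{-1/(2\nu+1)})$, the least relative excess variance compatible with bias of order $h^{2\nu}$ has order $1/(Nh)$. The modified estimator of Moyeed & Diggle attains this order with a suitable smoother. For equally spaced times allocated to units at random we find the exact constant when $Nh\to\infty$, and show that under uniform correlation the modified estimator with a spline filter misses it. In the same design, all benefit from correlation disappears as the bias approaches the floor.

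*Key words:* Bias–variance trade-off; information inequality; longitudinal data; minimax bias; partial linear model; second-order efficiency; smoothing.

## 1. Introduction

In a longitudinal study the response and the covariates often drift together over time. If the trend in the response is left unspecified, any part of it which survives smoothing may be attributed to a covariate. This biases the estimated regression coefficient.

Following Rice (1986) and Speckman (1988), Moyeed & Diggle (1994) examined this bias for a smoother with bandwidth $h$ and trends with $\nu$ derivatives. The backfitting estimator of Zeger & Diggle (1994) has bias $O(h^\nu)$, and their modification reduces the systematic part to $O(h^{2\nu})$. With $N$ observations, their variance formula requires $Nh^2\to\infty$, so the resulting bound on the bias stops short of $N^{-\nu}$. First-order efficiency has since been studied by Lin & Carroll (2001), Hu *et al.* (2004) and Wang *et al.* (2005).

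For independent data, Linton (1995) and Cattaneo *et al.* (2018) quantify the cost of undersmoothing particular estimators, and Yatchew (1997) and Wang *et al.* (2011) treat the extreme case of differencing. Golubev & Härdle (2000) and Robins *et al.* (2009) give lower bounds on risk, which do not separate bias from variance. Bounds which do separate them appear in Liu & Brown (1993) for singular problems, in Low (1995) for linear functionals, and in Derumigny & Schmidt-Hieber (2023) for several non-parametric and sparse models. Closest to our question, Escanciano & Terschuur (2026) find the least oracle variance under a bound on curvature along specified nuisance directions. Bias outside those directions and higher-order terms must then be bounded separately.

In this paper we constrain the whole bias over a smoothness class and optimize over all estimators. This shows how much room is left in the results of Moyeed & Diggle. To our knowledge the sharp floor and the matching bounds are new even for independent errors.

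Section 2 sets out the model, and Section 3 the criteria and estimators. Section 4 contains the theorems and some numerical values, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2. The Model

There are $n$ units, the $i$th being measured at $m_i\le m$ times, where $m$ is fixed. We use the model of Moyeed & Diggle with one covariate,
$$y_{ij}=x_{ij}\beta+\mu(t_{ij})+w_i(t_{ij})+z_{ij},\qquad x_{ij}=g(t_{ij})+\eta_{ij}.\tag{1}$$
The $w_i$ are centred Gaussian processes with covariance function $\sigma_w^2\rho(\cdot)$, the $z_{ij}$ are $N(0,\sigma_z^2)$ with $\sigma_z^2>0$, and the $\eta_{ij}$ are $N(0,1)$. All of these are independent, and their laws are fixed and known. Put $\sigma^2=\sigma_z^2+\sigma_w^2$.

Arrange the $N=\sum m_i$ times as $0\le t_1<\dots<t_N\le1$, and identify $g$ and $\mu$ with their vectors of values. Then
$$y=x\beta+\mu+\epsilon,\qquad x=g+\eta,\qquad \operatorname{var}(\epsilon)=V,\tag{2}$$
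and the eigenvalues of $V$ lie in $[\sigma_z^2,\sigma_z^2+m\sigma_w^2]$.

For a fixed integer $\nu\ge1$, define the spline penalty matrix $\Omega$ by
$$f'\Omega f=\min\Big\{\int_0^1(F^{(\nu)})^2:\ F(t_i)=f_i,\ i=1,\dots,N\Big\}.\tag{3}$$
The parameters are $\beta\in\mathbb R$ and $g,\mu\in\mathcal F=\{f:f'\Omega f\le L^2\}$. The unit variance of $\eta$ and the common radius $L$ can always be arranged by rescaling $x$ and $y$.

## 3. Semi-parametric Regression

### 3.1. Bias and Variance

An estimator is any measurable $T(x,y)$ for which $\mathrm E|T|$ is bounded on bounded sets of parameters. Write
$$b(T)=\sup_{\beta,g,\mu}|\mathrm E(T)-\beta|,\qquad v(T)=\sup_{\beta,g,\mu}\operatorname{var}(T).$$
Expectations are over $\eta$ and $\epsilon$, with the times held fixed. Moyeed & Diggle also condition on $x$, so their bias contains a random term in $\eta$. Here that fluctuation counts towards the variance.

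Let $\tau=\operatorname{tr}(V^{-1})$, so that $1/\tau$ is the first-order variance in their Theorem 3. Our objects of study are
$$B_*=\inf_T b(T),\qquad v_*(B)=\inf\{v(T):b(T)\le B\},\qquad R(B)=\tau v_*(B)-1.\tag{4}$$
Thus $R(B)$ is the relative excess variance needed to guarantee bias at most $B$. We express $B$ as a bandwidth through $h_B=(B/L^2)^{1/(2\nu)}$.

### 3.2. A Class of Estimators

For a smoother matrix $K$, the modified estimator is
$$\hat\beta_{\rm mod}=\frac{x'(I-K)'V^{-1}(I-K)y}{x'(I-K)'V^{-1}(I-K)x}.\tag{5}$$
We shall also need non-symmetric weight matrices, for which such a ratio need not have moments. For matrices $A$ and $G$ of trace one, with $G$ symmetric and non-negative definite, we therefore define
$$T_{A,G}=x'Ay+(1-x'Ax)\,\frac{x'Gy}{x'Gx}.\tag{6}$$
When $A=G$ this reduces to $x'Ay/x'Ax$. Special cases are (5) and the difference-type estimator $\hat\beta_\Omega=x'\Omega y/x'\Omega x$.

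## 4. Asymptotic Behaviour

### 4.1. Assumptions

All limits are as $N\to\infty$, and inequalities are asserted for large $N$. The letters $c$ and $C$ denote positive constants not depending on $N$. We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Throughout we assume

(a) $c/N\le t_{i+1}-t_i\le C/N$ for all $i$.

The allocation of times to units is arbitrary under (a). For explicit constants we use the stronger assumption

(b) $t_i=(i-\frac12)/N$, every $m_i=m$, the function $\rho$ is continuous, and the times are allocated to units uniformly at random.

Under (b), bias and variance are conditional on the allocation, and limits hold in probability. For $j\in\{1,-1,-2\}$, take the $j$th power of the covariance matrix of a unit whose first time is $t$ and whose other times are independent and uniform. Let $q^{[j]}(t)$ be the expectation of its $(1,1)$ entry. This is continuous and positive. We write $q=q^{[-1]}$ and $\bar q=\int_0^1q$.

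We say that $K$ *has bandwidth* $h$ if
$$\|K\|\le C,\qquad \operatorname{tr}(K'K)\le C/h,\qquad \|(I-K)f\|\le CN^{1/2}h^\nu\quad(f\in\mathcal F).\tag{7}$$
These are uniform versions of the smoothing assumptions of Moyeed & Diggle, with a norm bound added. Finally, let $\omega_1\le\dots\le\omega_N$ be the eigenvalues of $\Omega$, and put
$$\phi(u)=\Big[\sum_{l\in\mathbb Z}\{2\pi(u+l)\}^{-2\nu}\Big]^{-1},\qquad\phi(0)=0.$$

### 4.2. Theorems

The first lemma collects facts of a familiar kind about splines (compare Utreras, 1983).

**Lemma 1.** (i) *We have $\omega_k=0$ for $k\le\nu$, and $\omega_k\asymp k^{2\nu}/N$ for $k>\nu$.*

*If $t_i=(i-\frac12)/N$, the following also hold.*

(ii) *For $j=1,2$, $\operatorname{tr}(\Omega^j)\sim N^{(2\nu-1)j+1}\int_0^1\phi^j$. If $z\to\infty$ and $z=o(N)$, the number of eigenvalues below $z^{2\nu}/N$ is asymptotic to $z/\pi$.*

(iii) *If $r\ge1$ and $f'\Omega f\le Cr^{2\nu}\|f\|^2/N$ on a subspace, the orthogonal projection onto it has diagonal entries $O(r/N)$.*

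By (i), projection onto the first $\lceil1/h\rceil$ eigenvectors is a smoother with bandwidth $h$.

**Lemma 2.** *Suppose that $s^4\le CN$ and that, for $M\in\{A,G\}$ and all $f,\tilde f\in\mathcal F$,*
$$\|M\|\le C/N,\qquad\|Mf\|+\|M'f\|\le Cs/N,\qquad|f'M\tilde f|\le Cs^2/N.\tag{8}$$
*Put $d=\|(A-V^{-1}/\tau)V^{1/2}\|_F$, so that $d^2=\operatorname{tr}(AVA')-1/\tau$. Then, uniformly in the parameters,*
$$\mathrm E(T_{A,G})-\beta=g'A\mu+O(s^2N^{-3/2}),\tag{9}$$
$$\operatorname{var}(T_{A,G})=1/\tau+d^2+O\{d(1+s)/N+(1+s)^2/N^2\}.\tag{10}$$

**Theorem 1.** *Under* (a),
$$B_*\sim L^2/\operatorname{tr}(\Omega)\asymp N^{-2\nu}.$$
*Moreover $b(\hat\beta_\Omega)\sim B_*$ and $v(\hat\beta_\Omega)=O(1/N)$. The lower bound on $B_*$ holds for every law of $\epsilon$ independent of $\eta$, including $\epsilon=0$.*

The floor is therefore reached by a root-$N$ consistent estimator, and allowing a larger variance does not improve even its constant. To describe the cost of approaching it we need an information inequality. It combines a score with second differences of likelihoods, in the manner of Bhattacharyya (1946) and Chapman & Robbins (1951).

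**Lemma 3.** *Let $e_1,\dots,e_r$ be orthonormal, with $e_k'\Omega e_l=0$ for $k\ne l$, and put $v_k=e_k'V^{-1}e_k$. Let $0\le\kappa_k\le1$ and $\Lambda\ge\max(1,\,L^{-2}\sum\kappa_ke_k'\Omega e_k)$. If $\Lambda B\le1$, then*
$$v_*(B)\ge\frac{(1-\Lambda B)^2}{\tau-\sum v_k\kappa_k(2-\kappa_k)+C_0r/\Lambda},\tag{11}$$
*where $C_0$ depends only on $\sigma_z^2$.*

**Theorem 2.** *Assume* (a) *and fix $\delta>0$. There is $c_0>0$ such that, uniformly for $(1+\delta)B_*\le B\le c_0N^{-2\nu/(2\nu+1)}$,*
$$R(B)\asymp\frac1{Nh_B}.\tag{12}$$
*If $K$ has bandwidth $h$, where $Nh$ exceeds a sufficiently large constant and $h=O(N^{-1/(2\nu+1)})$, then*
$$b(\hat\beta_{\rm mod})=O(h^{2\nu}),\qquad\tau v(\hat\beta_{\rm mod})=1+O\{1/(Nh)\}.$$

Thus no further modification can lower the order $h^{2\nu}$ without raising the order of the excess variance. On the other hand, under (7) the conditions $Nh^2\to\infty$ and $\nu=2$ can be replaced by $Nh\to\infty$. Since $R$ is non-increasing, we also see that *estimators with $b(T)\le B$ and $\tau v(T)\to1$ exist if and only if $N^{2\nu}B\to\infty$.*

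We turn next to constants.

**Lemma 4.** *Under* (b), *$\tau/N\to\bar q$. If $r\to\infty$, $r=o(N)$, and $P$ is a non-random orthogonal projection with diagonal entries $O(r/N)$, then*
$$\|P[V^j-\operatorname{diag}\{q^{[j]}(t_i)\}]P\|_F^2=o_p(r)\qquad(j=1,-1,-2).$$

**Theorem 3.** *Assume* (b). *If $N^{2\nu}B\to\infty$ and $N^{2\nu/(2\nu+1)}B\to0$, then*
$$Nh_B\,R(B)\to\Gamma=\frac{8\nu^2}{\pi(2\nu+1)(4\nu+1)}\int_0^1\{q(t)/\bar q\}^{1+1/(2\nu)}\,dt.\tag{13}$$

The estimators which approach this bound have the form (6). Apart from small corrections, $A$ is proportional to $(I-K)V^{-1}$, the transpose of the backfitting weight matrix. Here $K$ is a symmetric filter of order $2\nu$ whose local bandwidth is proportional to $q(t)^{-1/(2\nu)}$. Placing $I-K$ on both sides of $V^{-1}$, as in (5), can cost much more.

**Theorem 4.** *In Theorem 3, let $\rho\equiv1$, $m\ge2$ and $\gamma=\sigma_w^2/\sigma^2$. Let $K=\sum_{k\le C/h_B}\kappa_ke_ke_k'$ be a non-random filter in the eigenvectors of $\Omega$, with bandwidth $h_B$. If $b(\hat\beta_{\rm mod})\le B$ with probability tending to one, then*
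$$\frac{\tau v(\hat\beta_{\rm mod})-1}{R(B)}\ge1+\frac{4\nu+1}{4\nu+4}\,\Theta-o_p(1),\tag{14}$$
*where*
$$\Theta=\frac{(m-1)\gamma^2}{(1-\gamma)\{1+(m-1)\gamma\}\{1+(m-2)\gamma\}}.$$

This factor exceeds one whenever $\gamma>0$, and is unbounded as $\gamma\to1$. The last theorem treats biases within a constant multiple of the floor, where the loss is of first order.

**Theorem 5.** *Assume* (a), *fix $\delta>0$, and let $(1+\delta)B_*\le B\le CB_*$. Then $v_*(B)\sim v_0(B)$, where*
$$v_0(B)=\min\{\operatorname{tr}(AVA'):\ \operatorname{tr}(A)=1,\ |f'A\tilde f|\le B\text{ for all }f,\tilde f\in\mathcal F\}.$$
*With $v_\Omega=\operatorname{tr}(\Omega V\Omega)/\{\operatorname{tr}(\Omega)\}^2$,*
$$\lim_{\delta\downarrow0}\limsup_{N\to\infty}\big|v_*\{(1+\delta)B_*\}/v_\Omega-1\big|=0.\tag{15}$$
*Under* (b), *$Nv_\Omega\to\sigma^2\int_0^1\phi^2\big/\big(\int_0^1\phi\big)^2$.*

The last limit involves the errors only through their marginal variance. The gain from correlation which Moyeed & Diggle observed is thus unavailable to any estimator at the floor.

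### 4.3. Numerical Results

For $\nu=2$ we have $\phi(u)=12(1-\cos2\pi u)^2/(2+\cos2\pi u)$, with $\int\phi=36\sqrt3-48$ and $\int\phi^2/(\int\phi)^2\approx2.323$. For equally spaced times the floor is therefore about $L^2/(14.35N^4)$.

Table 1 evaluates our limiting formulae under (b), with $\rho\equiv1$, $m=10$ and $\sigma^2=0.5$. The row $\gamma=0.8$ has the variance components used by Moyeed & Diggle. In every row $\Gamma=32/(45\pi)$.

TABLE 1. *Limiting variances, and the lower bound (14), for $\nu=2$*

| $\gamma$ | Efficient variance $N/\tau$ | Variance at the floor $Nv_\Omega$ | Bound (14) |
|---|---|---|---|
| 0 | 0.500 | 1.161 | 1.00 |
| 0.5 | 0.275 | 1.161 | 1.12 |
| 0.8 | 0.111 | 1.161 | 1.36 |
| 0.95 | 0.028 | 1.161 | 2.48 |
| 0.99 | 0.006 | 1.161 | 8.48 |

## 5. Discussion

The bias of an efficient estimator can be taken from roughly $N^{-\nu}$ to any order larger than $N^{-2\nu}$, and no further. Over the range of Theorem 2 the modified estimator trades bias for variance at the best possible rate. Its constant can be improved, although the improvement in Theorem 4 concerns only the second-order term of the variance.

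Our lower bounds apply to any larger model containing (1), such as one with unknown covariance parameters. The upper bounds use the known $V$ and the normal law of $\eta$. All the results concern the worst case over a Sobolev ball at regularly spread times. We make no claim for other smoothness classes, or for bias averaged over independently sampled times.

## Appendix: Proofs of Theorems

**Proof of Lemma 1.** The kernel of $\Omega$ consists of the polynomials of degree below $\nu$. Divide the times into $k$ consecutive runs of nearly equal size. By (a) there are smooth functions with disjoint supports, one for each run, which equal 1 at $cN/k$ or more times and satisfy $\int(F^{(\nu)})^2\le Ck^{2\nu-1}$. The minimax principle gives $\omega_k\le Ck^{2\nu}/N$.

Conversely, on each of $J\le N$ equal intervals $I_j$, the Taylor polynomial $F_j$ of degree $\nu-1$ satisfies
$$\sup_{I_j}|F-F_j|^2\le CJ^{1-2\nu}\int_{I_j}(F^{(\nu)})^2.\tag{16}$$
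Each interval contains $O(N/J)$ times. Hence every $f$ is within squared distance $CNJ^{-2\nu}f'\Omega f$ of a fixed space of dimension at most $\nu J$. So $\omega_{\nu J+1}\ge cJ^{2\nu}/N$, proving (i).

For (ii), restrict (3) to periodic $F$. Expansion in Fourier series shows that the resulting matrix is circulant, with eigenvalues $N^{2\nu-1}\phi(k/N)$, $0\le k<N$. Its quadratic form dominates that of $\Omega$. The two forms agree when the minimizer in (3), which is linear in $f$, satisfies the $\nu$ periodicity conditions. The eigenvalue counting functions therefore differ by at most $\nu$. Now use Riemann sums, the symmetry $\phi(u)=\phi(1-u)$, and $\phi(u)\sim(2\pi u)^{2\nu}$ as $u\to0$.

Part (iii) is trivial if $r\ge cN$. Otherwise take $J=\lceil r\rceil$, so that the right side of (16) is $O(r\|f\|^2/N)$. On $\nu$ or more equally spaced points, the largest squared value of a polynomial of degree below $\nu$ is at most $C$ times its mean square. Applying this to each $F_j$ gives $\max_if_i^2\le Cr\|f\|^2/N$, which is the assertion.

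**Proof of Lemma 2.** Let $x=f+\eta$ with $f\in\mathcal F$. For $z>0$,
$$\mathrm E\exp(-zx'Gx)\le\det(I+2zG)^{-1/2}\le(1+2Cz/N)^{-N/(2C)}.$$
Integration against $z^{p-1}$ shows that $1/x'Gx$ is bounded in each fixed $L^p$. Put $\zeta=(1-x'Ax)/x'Gx$. By (8), in each $L^p$,
$$\zeta=O(N^{-1/2}),\qquad\|Gx\|=O(N^{-1/2}),\qquad|x'M\tilde f|+|\tilde f'Mx|=O\{s(1+s)/N\}.\tag{17}$$

We have $T_{A,G}=a'y$, where $a=A'x+\zeta Gx$ and $a'x=1$. The bias is thus $g'A\mu+\mathrm E(\zeta x'G\mu)$. The function $\zeta x'G\mu$ is odd in $x$, so it has mean zero at $x=\eta$. Its derivative in the direction $g$ is
$$\zeta g'G\mu-\frac{x'G\mu}{x'Gx}\{g'(A+A')x+2\zeta g'Gx\}.$$
By (17) and $(1+s)^2\le CN^{1/2}$, this is $O(s^2N^{-3/2})$ in $L^1$ along the segment from $\eta$ to $g+\eta$. The segment almost surely avoids the kernel of $G$, so integration gives (9).

Next, $\operatorname{var}(T_{A,G})=\mathrm E(a'Va)+\operatorname{var}(a'\mu)$, and the last term is $O(s^2/N^2)$ by (8) and (17). With $a_0=V^{-1}\eta/\tau$,
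$$a'Va=(a-a_0)'V(a-a_0)+2(1-a'g)/\tau-\eta'V^{-1}\eta/\tau^2.$$
Equation (9) with $\mu=g$ gives $\mathrm E(a'g)=O(s^2/N)$. Finally,
$$a-a_0=(A-V^{-1}/\tau)'\eta+A'g+\zeta Gx,$$
where the last two terms are $O\{(1+s)/N\}$ in $L^2$. This proves (10).

We record a consequence for later use. If $A$ is $V^{-1}-\Delta$ divided by its trace, direct calculation gives
$$d^2=\frac{\|\Delta V^{1/2}\|_F^2-\{\operatorname{tr}(\Delta)\}^2/\tau}{\{\tau-\operatorname{tr}(\Delta)\}^2}.\tag{18}$$
If in addition $\Delta$ has bounded norm and rank $O(r)$, with $r=o(N)$ and $1+s^2=o(r)$, then (10) becomes
$$\tau v(T_{A,G})-1=\|\Delta V^{1/2}\|_F^2/\tau+o(r/N).\tag{19}$$

**Proof of Theorem 1.** By Lemma 1, $\operatorname{tr}(\Omega)\asymp N^{2\nu}$ and $\|\Omega\|\asymp N^{2\nu-1}$. Lemma 2 applies to $A=G=\Omega/\operatorname{tr}(\Omega)$ with $s^2=N^{1-2\nu}$. It gives $b(\hat\beta_\Omega)\le\{1+o(1)\}L^2/\operatorname{tr}(\Omega)$ and $v(\hat\beta_\Omega)=O(1/N)$.

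For the lower bound, let $U(\beta,g,\mu)=\mathrm E(T)$. We first derive an identity satisfied by every such $U$. Let $p$ be the standard normal density on $\mathbb R^N$. If $(g,\mu)$ has signed density $\psi$, then $(x,x\beta+\mu)$ has signed density
$$\mathcal M_\beta\psi(x,z)=\int p(x-g)\,\psi(g,z-x\beta)\,dg.$$
Suppose that $\psi_\beta(g,\mu)$ is smooth in all its arguments and supported in a fixed compact subset of $\mathcal F\times\mathcal F$. Since $x_ip(x-g)=(g_i+\partial_{g_i})p(x-g)$, integration by parts gives
$$\partial_\beta(\mathcal M_\beta\psi_\beta)=\mathcal M_\beta(\mathcal D\psi_\beta),\qquad\mathcal D=\partial_\beta-\sum_i(g_i-\partial_{g_i})\partial_{\mu_i}.$$
Integrate this over $|\beta|\le\beta_0$, multiply by $T(x,z+\epsilon)$, and integrate over $x$, $z$ and the law of $\epsilon$. Local boundedness of $\mathrm E|T|$ justifies Fubini's theorem, and we obtain
$$\Big[\iint U\psi_\beta\,dg\,d\mu\Big]_{\beta=-\beta_0}^{\beta_0}=\int_{-\beta_0}^{\beta_0}\iint U\,\mathcal D\psi_\beta\,dg\,d\mu\,d\beta.\tag{20}$$

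Our choice of $\psi_\beta$ uses the non-identifiability of Gaussian errors-in-variables models (Reiersøl, 1950). Fix $0<\delta<1/3$ and put
$$\Omega_1=\Omega+I,\qquad a=(1-2\delta)L^2/\operatorname{tr}(\Omega_1),\qquad\beta_0=(1-\delta)a.$$
For $|\beta|\le\beta_0$, let $\pi_\beta$ be the density under which the pairs $(g_i,\mu_i)$ are independent and centred normal, with covariance matrix
$$\begin{pmatrix}a&-\beta(1+a)\\-\beta(1+a)&a+\beta^2(1+a)\end{pmatrix}.$$
The determinant is $a^2-\beta^2(1+a)\ge\delta a^2$, so both eigenvalues are at least $\delta a/3$. The characteristic function $\hat\pi(s,t)$ of one pair satisfies
$$\partial_\beta\log\hat\pi=(1+a)(st-\beta t^2),\qquad t\,\partial_s\log\hat\pi=-ast+\beta(1+a)t^2.$$
Hence $(\partial_\beta+t\partial_s-st)\hat\pi=0$. Inverting the transform and summing over pairs gives $\mathcal D\pi_\beta=0$.

Take a smooth $\chi_0$ with values in $[0,1]$, equal to 1 on $[0,1-\delta]$ and to 0 on $[1,\infty)$. Set
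$$\chi=\chi_0(g'\Omega_1g/L^2)\,\chi_0(\mu'\Omega_1\mu/L^2),\qquad\psi_\beta=\chi\pi_\beta.$$
Under $\pi_\beta$, both quadratic forms have mean $\{1-2\delta+o(1)\}L^2$. Since $\|\Omega_1\|\le C\operatorname{tr}(\Omega_1)/N$, Chernoff's bound shows that the event that either reaches $(1-\delta)L^2$ has probability at most $e^{-cN}$.

Because $\mathcal D\pi_\beta=0$, the function $\mathcal D\psi_\beta$ vanishes off this event. On the support of $\chi$ we have $\|g\|,\|\mu\|\le L$. There the first two derivatives of $\chi$, and the first derivatives of $\log\pi_\beta$ in $(g,\mu)$, are bounded by a power of $N$. Hence, uniformly in $|\beta|\le\beta_0$,
$$\iint\psi_\beta=1-o(1),\qquad\iint|\mathcal D\psi_\beta|\le N^Ce^{-cN}=o(1).$$
Using $|U-\beta|\le b(T)$ in (20), we find
$$2\beta_0\{1-o(1)\}-2b(T)\le2\beta_0\{\beta_0+b(T)\}\,o(1),$$
where the $o(1)$ terms do not depend on $T$. Thus $B_*\ge\{1-o(1)\}\beta_0$. Since $\operatorname{tr}(\Omega_1)\sim\operatorname{tr}(\Omega)$ and $\delta$ is arbitrary, the theorem follows.

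**Proof of Lemma 3.** Let $b(T)\le B$ and $v(T)<\infty$. Put $a_k^2=\kappa_k/\Lambda\le1$. For signs $\xi_k,\tilde\xi_k$, the vectors $g=\sum\xi_ka_ke_k$ and $\mu=\sum\tilde\xi_ka_ke_k$ lie in $\mathcal F$. At such a parameter, the likelihood ratios for reversing $\xi_k$ and for reversing $\tilde\xi_k$ are
$$\ell_k=\exp(-2\xi_ka_ke_k'\eta-2a_k^2),\qquad\tilde\ell_k=\exp(-2\tilde\xi_ka_ke_k'V^{-1}\epsilon-2a_k^2v_k).$$
Define
$$S_k=\tfrac14\xi_k\tilde\xi_k(1-\ell_k)(1-\tilde\ell_k),\qquad S=x'V^{-1}\epsilon-\Lambda\sum_kS_k.$$

The variables $1-\ell_k$ are centred, mutually independent and independent of $\epsilon$. Hence the $S_k$ are centred and uncorrelated. From $\mathrm E\{\eta(1-\ell_k)\}=2\xi_ka_ke_k$ and $\mathrm E\{\epsilon(1-\tilde\ell_k)\}=2\tilde\xi_ka_ke_k$ we get $\mathrm E(x'V^{-1}\epsilon\,S_k)=a_k^2v_k$. Also
$$\mathrm E(S_k^2)=\tfrac1{16}(e^{4a_k^2}-1)(e^{4a_k^2v_k}-1)\le a_k^4v_k(1+Ca_k^2),$$
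and $\mathrm E\{(x'V^{-1}\epsilon)^2\}=\tau+g'V^{-1}g\le\tau+Cr/\Lambda$. So $S$ is centred, and $\mathrm E(S^2)$ is at most the denominator in (11).

The score for $\beta$ is $x'V^{-1}\epsilon$, and $\mathrm E(T^2)$ is locally bounded. Thus $U$ is absolutely continuous in $\beta$, and
$$\mathrm E(TS)=\partial_\beta U-\Lambda\sum_kD_kU.$$
Here $D_kU$ is the average of $\xi_k\tilde\xi_kU$ over the four values of the $k$th pair of signs.

We now use correlated random signs, a device found in Robins *et al.* (2009). Give the pairs independent laws with probabilities $(1+\theta\xi_k\tilde\xi_k)/4$, and write $\mathrm E_\theta$ for the corresponding average. Then $\mathrm E_\theta\sum D_kU=\partial_\theta\mathrm E_\theta U$. Its mean over $\theta\in[-1,1]$ is at most $B$, because $|U-\beta|\le B$. For the same reason, the mean of $\partial_\beta U$ over $|\beta|\le\beta_0$ tends to 1 as $\beta_0\to\infty$. Hence $\sup\mathrm E(TS)\ge1-\Lambda B$, and the Cauchy–Schwarz inequality gives (11).

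**Proof of Theorem 2.** For the modified estimator,
$$\Delta=V^{-1}-(I-K)'V^{-1}(I-K)=K'V^{-1}+(I-K)'V^{-1}K.\tag{21}$$
By (7), $\|\Delta\|_F^2\le C/h$, and so $|\operatorname{tr}(\Delta)|\le C(N/h)^{1/2}\le\tau/2$. Lemma 2 applies with $s^2=Nh^{2\nu}$, which is both $O(1/h)$ and $O(N^{1/3})$. Equation (18) gives $d^2=O\{1/(N^2h)\}$, and the assertions about $\hat\beta_{\rm mod}$ follow.

For the upper bound in (12), use a projection smoother whose bandwidth is a small multiple of $h_B$. This is permitted unless $Nh_B$ is below a certain constant, in which case $\hat\beta_\Omega$ suffices.

For the lower bound, apply Lemma 3 to the first $r=\lfloor c_1/h_B\rfloor$ eigenvectors. Take $\kappa_k=1$, $\underline v=1/(\sigma_z^2+m\sigma_w^2)$ and $\Lambda=r\underline v/(8\tau B)$. For small $c_1$, Theorem 1 gives $r\le N$, and Lemma 1 gives
$$\sum_{k\le r}\omega_k\le Cr^{2\nu+1}/N\le\Lambda L^2.$$
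Since $\Lambda\asymp1/(Nh_B^{2\nu+1})$, we can then choose $c_0$ so that $\Lambda\ge\max(1,2C_0/\underline v)$. With $z=r\underline v/\tau\le1$, (11) yields
$$\tau v_*(B)\ge\frac{(1-z/8)^2}{1-z/2}\ge1+\frac z4,$$
and $z\asymp1/(Nh_B)$.

**Proof of Lemma 4.** Let $Q=\operatorname{diag}\{q^{[j]}(t_i)\}$. By convergence of Riemann sums, the diagonal entries of $\mathrm E(V^j)-Q$ are uniformly $o(1)$. The other entries are $O(1/N)$, since two given times share a unit with that probability. Hence $\|P\{\mathrm E(V^j)-Q\}P\|_F=o(r^{1/2})+O(1)$.

Generate the allocation by a uniform permutation. The spectral gap for random transpositions (Diaconis & Shahshahani, 1981) implies that
$$\operatorname{var}(Z)\le N\,\mathrm E\{(Z-Z^*)^2\}$$
for any function $Z$ of the permutation, where $Z^*$ is its value after an independent uniform transposition. A transposition changes $O(1)$ entries of $V^j$, each by $O(1)$. It therefore changes $PV^jP$ by $O(\max_iP_{ii})=O(r/N)$ in Frobenius norm. So the variances of the entries of $PV^jP$ sum to $O(r^2/N)=o(r)$. Similarly $\mathrm E(\tau)/N\to\bar q$ and $\operatorname{var}(\tau)=O(N)$.

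**Proof of Theorem 3.** Put $r=1/h_B$ and $\lambda=N\bar qB/L^2$, so that $\lambda=o(r)$. Fix $J$ and divide the times into $J$ consecutive runs of nearly equal size. Each run occupies an interval made of cells of length $1/N$. Let $\tilde\Omega$ be the direct sum of the penalty matrices of these intervals, so that $\tilde\Omega\le\Omega$.

Replace $q$ on the $j$th run by $q(j/J)$, and call the resulting diagonal matrix $\tilde Q$. The error is at most some $\delta_J$, where $\delta_J\to0$ as $J\to\infty$. Constants written as $C$ below do not depend on $J$, or on the number $\alpha$ introduced later.

We use two orthonormal systems, each consisting of vectors supported on single runs. The first diagonalizes $\tilde\Omega$. The second diagonalizes its restriction to those vectors whose minimal interpolant on each interval vanishes at both ends, together with its first $\nu-1$ derivatives. Such interpolants join smoothly, so the forms $\Omega$ and $\tilde\Omega$ agree on this subspace. The restriction imposes at most $2\nu$ conditions per run.

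For either system $(e_k)$, let $\tilde\omega_k$ be the eigenvalue, let $q_k$ be the value of $\tilde Q$ on the run, and put
$$\kappa_k=(1-\lambda\tilde\omega_k/q_k)_+.$$
By Lemma 1(ii), rescaled to the $j$th run, the number of indices in that run with $\lambda\tilde\omega_k/q_k\le u^{2\nu}$ is asymptotic to $ur\{q(j/J)/\bar q\}^{1/(2\nu)}/(\pi J)$. Since
$$\int_0^1(1-u^{2\nu})^2\,du=\frac{8\nu^2}{(2\nu+1)(4\nu+1)},$$
it follows that
$$r^{-1}\sum q_k\kappa_k^2\to\bar q\,\Gamma_J,\tag{22}$$
where $\Gamma_J$ is a Riemann sum converging to $\Gamma$. Lemma 1(iii), applied on each run, allows us to use Lemma 4. With the Cauchy–Schwarz inequality this gives
$$\sum_{\kappa_k>0}|v_k-q_k|\le r\{C\delta_J+o_p(1)\}.\tag{23}$$

For the lower bound, apply Lemma 3 to those vectors of the second system for which $\kappa_k>0$. Take $\Lambda=L^{-2}\sum\kappa_k\tilde\omega_k\asymp r/\lambda\to\infty$. Then
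$$\Lambda B=\sum q_k\kappa_k(1-\kappa_k)/(N\bar q)=O(r/N).$$
Expand (11), using $\kappa(2-\kappa)-2\kappa(1-\kappa)=\kappa^2$, (22) and (23). We obtain $(N/r)R(B)\ge\Gamma_J-C\delta_J-o_p(1)$. Now let $J\to\infty$.

For the upper bound, use the first system and put $K=\sum\kappa_ke_ke_k'$. Fix a small $\alpha>0$. Let $P_0$ and $P$ project onto the vectors with $\lambda\tilde\omega_k\le\alpha$ and $\lambda\tilde\omega_k\le\alpha^{-3}$ respectively. Their ranks are at most $C\alpha^{1/(2\nu)}r$ and $C\alpha^{-3/(2\nu)}r$. Define
$$A_1=(I-K)\{V^{-1}-P(V^{-1}-\tilde Q)P\},\qquad A_2=(I-P_0)A_1(I-P_0).$$
Then $\|A_1\|\le C$, and $PA_1P$ is diagonal in our basis, with entries $\min(q_k,\lambda\tilde\omega_k)$ on the range of $P$. For $f\in\mathcal F$,
$$\|(I-P_0)f\|^2\le\lambda L^2/\alpha,\qquad\|(I-P)f\|^2\le\lambda L^2\alpha^3.$$
Splitting $g$ and $\mu$ along $P_0$, $P-P_0$ and $I-P$, we deduce that
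$$|g'A_2\mu|\le\lambda L^2(1+C\alpha).$$

The matrix $\Delta=V^{-1}-A_2$ has bounded norm and rank $O(r)$. Let $A$ and $G$ be $A_2$ and $I-P_0$ divided by their traces. Lemma 2 applies with $s^2=\lambda$, and gives $b(T_{A,G})\le B\{1+C\alpha+o_p(1)\}$. By the rank bounds and Lemma 4,
$$\|\Delta-KV^{-1}\|_F\le r^{1/2}\{C\alpha^{1/(4\nu)}+C\alpha^{-3/(4\nu)}\delta_J+o_p(1)\}.$$
Also $\|KV^{-1}V^{1/2}\|_F^2=\sum\kappa_k^2v_k$.

Choose first $\alpha$ small and then $J$ large. By (19), (22) and (23), the quantity $(N/r)\{\tau v(T_{A,G})-1\}$ is then as close to $\Gamma$ as we please, with probability tending to one. Repeating the construction with $B/(1+2C\alpha)$ in place of $B$ meets the bias constraint and changes $r$ by a factor $1+O(\alpha)$. This proves (13).

**Proof of Theorem 4.** Here $q$ and $q^{[-2]}$ are constant, and $\tau=Nq$. Each block of $V$ has eigenvalue $\sigma_z^2$ with multiplicity $m-1$, and $\sigma_z^2+m\sigma_w^2$ once. This gives $\sigma^2(q^{[-2]}-q^2)=q\Theta$.

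Put $r=1/h_B$, and let $P$ project onto the first $\lceil Cr\rceil$ eigenvectors, with $C\ge1$ large enough that $K=PKP$. By Lemmas 1 and 4, $v_k=q+o_p(1)$ for all but $o_p(r)$ of these indices. Equation (9), with $g=\mu=Le_k/\omega_k^{1/2}$, shows that uniformly in $k>\nu$,
$$(1-\kappa_k)^2v_k\le\{1+o_p(1)\}\,qN\omega_kr^{-2\nu}.$$
By Lemma 1(ii), therefore, $|1-\kappa_k|\le(\pi k/r)^\nu+o_p(1)$ for all but $o_p(r)$ of the indices $k\le r/\pi$.

Take $\Delta$ from (21). Since $e_k'\Delta e_k=v_k\{1-(1-\kappa_k)^2\}$, the Cauchy–Schwarz inequality gives
$$\|P\Delta V^{1/2}\|_F^2\ge\sum_{k\le r/\pi}\frac{(e_k'\Delta e_k)^2}{v_k}\ge\frac{qr}\pi\int_0^1(1-u^{2\nu})^2du-o_p(r).$$
Also $(I-P)\Delta=(I-P)V^{-1}K$. Hence, by Lemma 4,
$$\begin{aligned}\|(I-P)\Delta V^{1/2}\|_F^2&=\operatorname{tr}\big[K(PVP)K\{PV^{-2}P-(PV^{-1}P)^2\}\big]\\&=q\Theta\sum\kappa_k^2+o_p(r)\\&\ge\frac{q\Theta r}\pi\int_0^1(1-u^\nu)^2du-o_p(r).\end{aligned}$$
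The second integral is $(4\nu+1)/(4\nu+4)$ times the first. Add the two bounds, and apply (19) and Theorem 3.

**Proof of Theorem 5.** Call $A$ *$B$-bounded* if $|f'A\tilde f|\le B$ on $\mathcal F\times\mathcal F$. Such a matrix annihilates the kernel of $\Omega$ on both sides, so
$$A=(B/L^2)\,\Omega^{1/2}H\Omega^{1/2},\qquad\|H\|\le1.\tag{24}$$
For $B=O(N^{-2\nu})$ it therefore satisfies (8) with $s^2=N^{1-2\nu}$.

By Theorem 1, $\Omega/\operatorname{tr}(\Omega)$ is $B/(1+\delta/2)$-bounded. Taking convex combinations with this matrix shows that, for small $\alpha$,
$$v_0\{B(1\pm\alpha)\}=v_0(B)+O(\alpha/N).\tag{25}$$
Note also that $v_0\ge1/\tau\ge c/N$. Apply Lemma 2 to the minimizer for $B(1-\alpha)$, with $G=\Omega/\operatorname{tr}(\Omega)$, and let $\alpha\to0$. This gives $v_*(B)\le\{1+o(1)\}v_0(B)$.

Conversely, suppose that $b(T)\le B$ and $v(T)\le C/N$. At the parameter $(\beta,0,0)$, put $A_\beta=\mathrm E(T\eta\epsilon'V^{-1})$. Then $\operatorname{tr}(A_\beta)=\partial_\beta U(\beta,0,0)$. The entries of $\eta\epsilon'V^{-1/2}$ are centred and orthonormal, so Bessel's inequality gives $\operatorname{tr}(A_\beta VA_\beta')\le v(T)$.

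For $f,\tilde f\in\mathcal F$, the average of $\xi\tilde\xi\,U(\beta,\xi f,\tilde\xi\tilde f)$ over the four pairs of signs is at most $B$ in modulus. It equals
$$\mathrm E\big\{T\,e^{-\|f\|^2/2}\sinh(f'\eta)\,e^{-\tilde f'V^{-1}\tilde f/2}\sinh(\tilde f'V^{-1}\epsilon)\big\}.\tag{26}$$
For standard normal $Z$ and small $a$, the mean square of $e^{-a^2/2}\sinh(aZ)-aZ$ is $\sinh(a^2)-a^2=O(a^6)$.

Let $P_0$ now project onto the first $\lceil\alpha N\rceil$ eigenvectors of $\Omega$. If $P_0f=P_0\tilde f=0$, then $\|f\|^2$ and $\|\tilde f\|^2$ are $O(N^{1-2\nu})$ for fixed $\alpha$. The error in linearizing the two factors in (26) is centred, so the Cauchy–Schwarz inequality shows that (26) equals
$$f'A_\beta\tilde f+O(N^{-1/2}N^{2-4\nu})=f'A_\beta\tilde f+o(B).$$

Let $A$ be the mean of $A_\beta$ over $|\beta|\le1$, and put $A_0=(I-P_0)A(I-P_0)$. Then $\operatorname{tr}(A)=1+O(B)$, and $\operatorname{tr}(AVA')\le v(T)$ by convexity. The matrix $A_0$ is $B\{1+o(1)\}$-bounded, so $\|A_0\|\le C/N$ by (24), with $C$ free of $\alpha$. Further,
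$$|\operatorname{tr}(A-A_0)|\le\|P_0\|_F\|A\|_F\le C\alpha^{1/2}.$$
Let $\Pi$ project onto the range of $A-A_0$, whose dimension is at most $2\lceil\alpha N\rceil$. Since $(I-\Pi)A=(I-\Pi)A_0$,
$$v(T)\ge\|(I-\Pi)A_0V^{1/2}\|_F^2\ge\operatorname{tr}(A_0VA_0')-C\alpha/N.$$
Dividing $A_0$ by its trace and using (25), we find $v(T)\ge v_0(B)-C\alpha^{1/2}/N$. Hence $v_*(B)\sim v_0(B)$.

Now take $B=(1+\delta)B_*$ with $\delta$ small. If the matrix in (24) has trace one, then $\operatorname{tr}(\Omega H)=L^2/B\ge(1-2\delta)\operatorname{tr}(\Omega)$. Hence
$$\|\Omega^{1/2}(I-H)\|_F^2\le2\operatorname{tr}(\Omega)-2\operatorname{tr}(\Omega H)\le4\delta\operatorname{tr}(\Omega).$$
Since $\|\Omega\|\le C\operatorname{tr}(\Omega)/N$, this gives $\|A-\Omega/\operatorname{tr}(\Omega)\|_F\le C(\delta/N)^{1/2}$, with $C$ free of $\delta$. Therefore $v_0(B)=v_\Omega\{1+O(\delta^{1/2})\}$, which proves (15).

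Finally, under (b), averaging over the allocation gives
$$\mathrm E|\operatorname{tr}(\Omega^2V)-\sigma^2\operatorname{tr}(\Omega^2)|\le\frac CN\sum_{i,j}|(\Omega^2)_{ij}|\le C\|\Omega^2\|_F=O(N^{-1/2})\operatorname{tr}(\Omega^2).$$
The limit of $Nv_\Omega$ follows from Lemma 1(ii).
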